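# Single-pass Streaming Lower Bounds for Multi-armed Bandits Exploration without Arm Trapping

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit best-arm identification when $n$ stochastic arms arrive in a stream and only $m$ of them can be stored. Assadi and Wang [NeurIPS 2022] proved that for $m=o(n)$, no single-pass algorithm attains the instance-sensitive sample complexity $O(\mathbf H_2)$ of offline algorithms. This holds even if the top gap $\Delta_{[2]}$ is known and the order is random, and even if all gaps are known. If no gap is known, the sample complexity is unbounded.

We give a short, self-contained proof of all these lower bounds. The original proof passes through an auxiliary problem, *arm trapping*. We avoid that problem by counting heavily pulled arms: a correct algorithm pulls many arms heavily, and its memory lets it postpone this work for only $m$ of them. The only statistical tool is one application of the Cauchy–Schwarz inequality. Our bounds hold for the expected number of pulls, and for algorithms that may output a discarded arm.

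## 1 Introduction

Pure exploration in stochastic multi-armed bandits (MABs) asks for the arm of highest mean among $n$ arms, using few pulls. In the streaming version [2], the arms arrive one at a time, and an arm that leaves the memory can never be pulled again. Let $\Delta_{[i]}$ be the difference between the largest and the $i$-th largest mean. If $\Delta_{[2]}$ is known, one stored arm suffices for the worst-case optimal $O(n/\Delta_{[2]}^2)$ pulls [2].

Offline algorithms do much better when most arms are far from the best. The main result of Assadi and Wang [1, Result 1] is that a single pass with small memory cannot match them. This paper gives a simpler proof of that result.

### 1.1 Instance-sensitive Sample Complexity

Write $L(x):=\log_2\log_2\max\{x,4\}$, and define

$$\mathbf H_1:=\sum_{i=2}^n\frac1{\Delta_{[i]}^2},\qquad \mathbf H_2:=\sum_{i=2}^n\frac{L(1/\Delta_{[i]})}{\Delta_{[i]}^2}.$$

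Offline, $O(\mathbf H_2)$ pulls suffice [3, 4]. The truncation in $L$ keeps the terms of large gaps positive. It does not affect our lower bounds, whose instances have all gaps at most $1/4$.

### 1.2 Our Contributions

> **Result 1 (Informal).** *Consider single-pass algorithms that succeed with probability $5/6$.*
>
> *(i) With memory $n/8$ and no known gap, the expected number of pulls is infinite on an instance with $\Delta_{[2]}=1/8$, even in random order.*
>
> *(ii) With memory $n/8$ and known $\Delta_{[2]}$, some instance requires $\Omega\big(\frac{n}{\log\log n}\mathbf H_2\big)$ pulls, even in random order.*
>
> *(iii) With memory $m\le n/8$ and all gaps known, some stream requires $\Omega\big(\frac{n/m}{\log\log(n/m)}\mathbf H_2\big)$ pulls. This is $\omega(\mathbf H_2)$ for $m=o(n)$.*

This implies Result 1 of [1] in full. That result is formalized in four theorems, and in each we allow at least as much memory and at least as much error.

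| Theorem of [1] | Known to the algorithm | Memory in [1] | Success in [1] | Follows from |
|---|---|---|---|---|
| 1: unbounded | nothing | $(n-1)/8$ | $5/6$ | (i) |
| 2: $\omega(\mathbf H_2)$ | $\Delta_{[2]}$ | $(n-2)/8$ | $5/6$ | (ii) |
| 3: $\omega(\mathbf H_2)$ | $\Delta_{[2]}$, random order | $n/24-1$ | $80/81$ | (ii) |
| 4: $\omega(\mathbf H_2)$ | all gaps | $t/8$, $t=o(n)$ | $8/9$ | (iii) |

One rate needs a correction. Theorem 4 of [1] states its bound as $\Omega(\frac nt\mathbf H_2)=\omega(\mathbf H_2)$, but its proof drops the doubly logarithmic factor in $\mathbf H_2$. We prove $\Omega(\frac nt\mathbf H_1)$, together with (iii). Section 5 shows that (iii) is optimal for rewards in $[0,1]$, so the printed rate is too large by a factor of $\log\log(n/t)$ in that setting. The conclusion $\omega(\mathbf H_2)$ is unaffected.

**What becomes simpler.** The proof in [1] has three layers. It bounds the cost of testing one coin using KL divergence and Pinsker's inequality. A direct-sum reduction turns this into a bound for trapping the best arm among $n/8$ arms. Four hard distributions are then reduced to trapping, using Yao's principle and repeated averaging. We use one lemma and two constructions, because of three observations.

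- *Trapping is unnecessary.* If we count heavily pulled arms instead of pulls, the memory bound just subtracts $m$ from the count.
- *Correctness and cost can be examined on different instances.* The chance that the good arms arrive late then multiplies the cost and never enters the error probability. One calculation gives Theorems 1–3 of [1].
- *With all gaps known, one sorted stream suffices.* We take a staircase whose step height equals the perturbation. Each step is expensive on this same stream, so the costs add.

### 1.3 Related Work

The closest work is [1], and we know of no other complete proof of its main result. Two ideas in our instances come from there: good arms that arrive late, and rising blocks that leave the list of gaps unchanged. Trapping arguments have since been used for multi-pass [5, 6] and sliding-window [7] lower bounds.

Remark C.1 of [1] notes that the trapping lemma can also be proved by standard change-of-measure methods. Chen, He and Zhang [8] take this route for *best arm retention*, and [9] applies their technique to single-pass regret. Their proof combines the stopping-time KL inequality of [10] with a convexity lemma and estimates of the binary divergence. It gives the sharp dependence on the error probability, which we do not seek. Such a bound can replace the first two layers of [1], but it leaves the four reductions. Our proof needs neither the KL machinery nor those reductions.

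Raising the mean of one rarely pulled arm is a classical device [11, 12], as is comparison with an instance of identical arms [13]. Huang, Lyu, Zhu and Huang [14] restrict the change of measure to an arm's first few pulls and track which arms cross a sampling threshold. They use this in an entropy argument for batched bandits with few bits of memory. The first step of our lemma is an elementary form of these known ideas. Our contribution is the direct passage from that step to the streaming bounds.

## 2 Preliminaries

**Problem Definition**

A *stream* is a sequence of $n$ Bernoulli arms with means in $(0,1)$, and arms are named by their positions. Lower bounds for these arms also apply to the sub-Gaussian model of [1].

A randomized algorithm with *memory* $m$ may pull the arriving arm and the stored arms. Whenever a new arm arrives, at most $m$ earlier arms remain stored, and all other earlier arms are lost. The algorithm may remember every reward it has seen and may output any position.

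The algorithm knows $n$ and receives *advice*, which is nothing, the value $\Delta_{[2]}$, or the sorted list of all gaps. It *solves* a family of instances if it outputs the best arm of each member with probability at least $5/6$. In the random-order model an instance is a multiset of arms, and probabilities and expectations include the uniformly random order.

Once its advice is fixed, an algorithm can be run on any stream, even if the advice is false or there is no unique best arm. Such a run may go on forever, in which case it has no output. It still obeys the memory bound, since the same finite histories have positive probability on all streams.

## 3 The Heavy Arm Lemma

Suppose that the algorithm would output any one arm of a set $B$ if that arm were better by $\beta$. Then it must pull many arms of $B$ about $1/\beta^2$ times. For all but $m$ of them, it must do so before it sees the rest of the stream.

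**Lemma 3.1 (Heavy Arm Lemma).** *Fix an algorithm with memory $m$, and fix its advice. Let $I$ be a stream, let $\tau<n$, and let $B\subseteq\{1,\dots,\tau\}$ be a set of arms of mean $q-\beta$, where $\beta>0$ and $q\in[\frac14,\frac34]$. For $i\in B$, let $I_i$ be $I$ with the mean of arm $i$ raised to $q$, and put*

$$\sigma:=\sum_{i\in B}\Pr_{I_i}(\text{the output is } i).$$

*Then, on every stream that agrees with $I$ in its first $\tau$ arms, the expected number of pulls of arms in $B$ is at least*

$$\frac{\sigma-|B|/4-m-1}{25\beta^2}.$$

*Proof.* Let $s:=\lfloor 1/(25\beta^2)\rfloor$, and call an arm *heavy* once it has been pulled more than $s$ times.

**The first $s$ rewards reveal little.** Let $P$ and $Q$ be the laws of $s$ independent Bernoulli rewards with means $q-\beta$ and $q$, respectively. The following sum factors over the $s$ coordinates, and $q(1-q)\ge 3/16$, so

$$\sum_{x\in\{0,1\}^s}\frac{P(x)^2}{Q(x)}=\Big(1+\frac{\beta^2}{q(1-q)}\Big)^s\le e^{16/75}<\frac54 .$$

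By Cauchy–Schwarz, every $E\subseteq\{0,1\}^s$ satisfies

$$|P(E)-Q(E)|\le\frac12\sum_x|P(x)-Q(x)|\le\frac12\Big(\sum_x\frac{P(x)^2}{Q(x)}-1\Big)^{1/2}\le\frac14. \tag{1}$$

Let $A_i$ be the event that arm $i$ becomes heavy or is the output. Fix the algorithm's random bits and the reward sequences of all other arms. Then $A_i$ is determined by the first $s$ rewards of arm $i$, because a request for one more already makes $A_i$ true. Applying (1) and averaging over what we fixed gives

$$\Pr_I(A_i)\ \ge\ \Pr_{I_i}(A_i)-\frac14\ \ge\ \Pr_{I_i}(\text{the output is } i)-\frac14. \tag{2}$$

**Counting.** By (2), the expected number of $i\in B$ for which $A_i$ occurs on $I$ is at least $\sigma-|B|/4$. At most one arm is the output. At most $m$ arms of $B$ are pulled after arm $\tau+1$ arrives. Hence, in expectation, at least $\sigma-|B|/4-m-1$ arms of $B$ become heavy while the algorithm has seen no arm beyond position $\tau$.

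Each of these arms has by then received at least $s+1>1/(25\beta^2)$ pulls. This part of the run has the same distribution on all streams with the same first $\tau$ arms. $\square$

**Remark 3.2.** We do not need the trapping lemma [1, Lemma 3.1], but the same count proves it. Take $n$ arms of mean $\frac12-\beta$, and let the output be a set of $n/8$ arms. If this set contains a uniformly placed arm of mean $\frac12$ with probability $2/3$, then (2) gives at least $(\frac23-\frac14-\frac18)n=\frac{7n}{24}$ heavy arms in expectation. The budget of pulls must therefore be at least $7n/(600\beta^2)$.

## 4 Streaming Lower Bounds from the Heavy Arm Lemma

Throughout this section, $n\ge64$ and $1\le m\le n/8$.

### 4.1 Lower bounds with and without the knowledge of $\Delta_{[2]}$

**Theorem 1.** *The following hold for algorithms with memory at most $n/8$, in both random and adversarial order.*

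*(a) There is a family of instances such that every algorithm solving it without advice has an infinite expected number of pulls on a member with $\Delta_{[2]}=1/8$.*

*(b) There is a family of instances such that every algorithm solving it with advice $\Delta_{[2]}$ makes $\Omega\big(\frac{n}{\log\log n}\mathbf H_2\big)$ expected pulls on some member.*

The algorithm must search a run of identical arms for a slightly better one. Two much better arms arriving later make that search wasteful.

---

**Hard instances**, for $\beta,\gamma\in(0,\frac18]$:

- $N_\beta$ has one arm of mean $\frac12+\beta$ and $n-1$ arms of mean $\frac12$.
- $D_\gamma$ has two arms of means $\frac58+\gamma$ and $\frac58$, and $n-2$ arms of mean $\frac12$.

---

*Proof.* It suffices to treat random order. Indeed, an algorithm that succeeds on every ordering succeeds on a random one, and some ordering costs at least the average.

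Suppose that the algorithm solves $N_\beta$. Let $I$ consist of $n$ arms of mean $\frac12$, and let $I_i$ be $I$ with arm $i$ raised by $\beta$. A random ordering of $N_\beta$ is $I_i$ for a uniform $i$, so the failure probabilities on $I_1,\dots,I_n$ sum to at most $n/6$. Apply Lemma 3.1 with $\tau=\lceil n/2\rceil$ and $B=\{1,\dots,\tau\}$. Then $\sigma\ge\tau-n/6$, and

$$\sigma-\frac{|B|}4-m-1\ \ge\ \frac{3n}8-\frac n6-\frac n8-1\ =\ \frac n{12}-1\ \ge\ \frac n{16}.$$

A random ordering of $D_\gamma$ agrees with $I$ in its first $\tau$ arms with probability

$$\frac{\lfloor n/2\rfloor(\lfloor n/2\rfloor-1)}{n(n-1)}\ge\frac{n-3}{4n}\ge\frac15.$$

Thus, whenever $N_\beta$ and $D_\gamma$ come with the same advice,

$$\mathbb E[\text{number of pulls on }D_\gamma]\ \ge\ \frac15\cdot\frac n{16}\cdot\frac1{25\beta^2}\ =\ \frac{n}{2000\beta^2}. \tag{3}$$

For (a), take the family consisting of $D_{1/8}$ and all the $N_\beta$, and let $\beta\to0$ in (3). If one only wants the bound $\omega(n/f(\Delta_{[2]}))$ of [1] for a given $f:(0,1)\to(0,1)$, the single value $\beta=\sqrt{f(1/8)/n}$ suffices.

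For (b), take the family $\{N_\beta,D_\beta\}$ with $\beta=n^{-1/2}$. Both members have $\Delta_{[2]}=\beta$. All other gaps of $D_\beta$ are at least $1/8$, so it has $\mathbf H_2=O(n\log\log n)$. By (3), it costs at least $n^2/2000$ pulls. $\square$

### 4.2 A lower bound with the knowledge of all gaps

**Theorem 2.** *There is a family of streams, all with the same gaps, such that every algorithm with memory $m$ that solves it, given these gaps, makes at least*

$$\frac{n}{2400\,m}\,\mathbf H_1=\Omega\Big(\frac{n/m}{\log\log(n/m)}\,\mathbf H_2\Big)$$

*expected pulls on some member.*

The gaps do not change when all means are shifted by the same amount. An algorithm climbing a staircase must therefore treat every step as though it might be the last.

---

**The hard stream $S$.** Let $b:=3(m+1)\le n/2$ and $\beta:=b/(8n)$.

1. The *top arm* has mean $\frac34$.
2. The other arms fill *steps* $1,2,\dots$ with $b$ arms each, except that the last step may be smaller. The arms of step $j$ have mean $\frac34-j\beta$.
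3. The arms arrive in nondecreasing order of mean.

The family consists of all streams obtained from $S$ by lowering every mean by a common amount in $[0,\frac14]$ and reordering the arms.

---

*Proof.* There are at most $n/b+1$ steps, so every gap is at most $\frac18+\beta<\frac14$. All means in the family therefore lie in $[\frac14,\frac34]$.

Fix a full step $j$. Let $B$ be its set of positions in $S$, and let $\tau$ be the last of them. Let $S'$ be $S$ with every mean lowered by $(j-1)\beta$, and let $q$ be the mean of its top arm. The arms of $B$ have mean $q-\beta$.

The first $\tau$ arms of $S$ form its steps $j,j+1,\dots$. These have the same means as steps $1,2,\dots$ of $S'$, and are no larger. So we can reorder $S'$ to agree with $S$ in its first $\tau$ arms. Lower the top arm of this reordering from $q$ to $q-\beta$, and call the resulting stream $I$.

Raising any arm $i\in B$ of $I$ to $q$ gives an ordering of $S'$ again, now with best arm $i$. Thus each $I_i$ belongs to the family, and $\sigma\ge5b/6$. By Lemma 3.1, the expected number of pulls of step $j$ on the stream $S$ is at least

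$$\frac{5b/6-b/4-b/3}{25\beta^2}=\frac{b}{100\beta^2}.$$

The full steps are disjoint and contain at least $n-b\ge n/2$ arms. Summing over them, $S$ costs at least $n/(200\beta^2)$ expected pulls. On the other hand, $3m\le b\le 6m$ gives

$$\mathbf H_1\le\sum_{j\ge1}\frac{b}{(j\beta)^2}\le\frac{12m}{\beta^2},\qquad \mathbf H_2\le L(1/\beta)\,\mathbf H_1\le L(3n/m)\,\mathbf H_1 .$$

The theorem follows. $\square$

This completes the proof of Result 1.

## 5 A Matching Streaming Algorithm for Known Gaps

This section is not used in the lower bounds. It justifies the correction in Section 1.2 by showing that the rate in Theorem 2 cannot be improved.

**Theorem 3.** *Let $1\le m\le n/8$, and let the rewards lie in $[0,1]$. Given all gaps, a single-pass algorithm with memory $m$ finds the best arm with probability at least $9/10$, using $O\big(\frac{n/m}{\log\log(n/m)}\mathbf H_2\big)$ pulls.*

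We may assume Bernoulli rewards, by replacing each reward $x$ with a coin toss of bias $x$. We use two published algorithms.

- **Game-of-Coins** ([2, Theorem 1 and Claim 4.1]; see also [1, Proposition A.4]). Given $\Delta>0$ and a stream of $N$ arms, it stores one arm and always makes $O(N/\Delta^2)$ pulls. If one mean exceeds all others by at least $\Delta$, it ends with that arm stored with probability at least $29/30$.
- **Exponential-Gap Elimination** [3]. Given offline access to arms with a unique best arm, with probability at least $29/30$ it outputs that arm within $C\mathbf H_2$ pulls. Here $C$ is an absolute constant.

We combine them using the standard device of isolating an item by hashing.

---

**Algorithm.** Let $r:=2+\lfloor m/30\rfloor$ and $\Delta:=\Delta_{[r]}$.

1. Send each arriving arm to one of $m$ buckets, independently and uniformly. Run Game-of-Coins with parameter $\Delta$ in each bucket.
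2. Run Exponential-Gap Elimination on the stored arms. Stop it after $C\mathbf H_2$ pulls, where $\mathbf H_2$ is computed from the advice.

---

*Proof of Theorem 3.* The best arm shares its bucket with an arm of rank $2,\dots,r-1$ with probability at most $(r-2)/m\le1/30$. Otherwise it leads its bucket by at least $\Delta$, and it survives step 1 except with probability $1/30$. If it survives, the stored arms have complexity at most $\mathbf H_2$, so step 2 fails with probability at most $1/30$. The total error is at most $1/10$.

The number of pulls is $O(n/\Delta^2+\mathbf H_2)$. Put $K:=n/m$. We have $\mathbf H_2\ge n-1$ and $\mathbf H_2\ge(r-1)L(1/\Delta)/\Delta^2$, where $r-1\ge m/30$. Therefore

$$\frac{n/\Delta^2}{\mathbf H_2}\le\min\Big\{\frac2{\Delta^2},\ \frac{30K}{L(1/\Delta)}\Big\}.$$

If $1/\Delta\le K^{1/4}$, the first term is at most $2\sqrt K$. Otherwise $L(1/\Delta)\ge\max\{1,L(K)-2\}\ge L(K)/3$. In both cases the minimum is $O(K/L(K))$. $\square$

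For $8\le t=o(n)$ and $m=\lfloor t/8\rfloor$, this algorithm succeeds with probability above $8/9$ and makes $o(\frac nt\mathbf H_2)$ pulls.

## 6 Discussion and Conclusion

All the single-pass lower bounds of [1] follow from counting the arms that become heavy before a given point in the stream. Applied to a run of identical arms, the count settles the cases of no advice, known $\Delta_{[2]}$, and random order. Applied to each step of a staircase, it settles the case of known gaps. There the worst-case overhead over $\mathbf H_2$ is $\Theta\big(\frac{n/m}{\log\log(n/m)}\big)$ for bounded rewards.

We have not revisited the complementary algorithm of [1, Theorem 5], which assumes random order together with knowledge of $\Delta_{[2]}$ and $\mathbf H_2$. Our count also relies on discarded arms never returning. It would be interesting to find an equally short argument for the multi-pass bounds of [5, 6].

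## References

[1] S. Assadi and C. Wang. Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity. NeurIPS 2022.

[2] S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC 2020. arXiv:2004.04666.

[3] Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML 2013.

[4] K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck. lil' UCB: an optimal exploration algorithm for multi-armed bandits. COLT 2014.

[5] S. Assadi and C. Wang. The best arm evades: near-optimal multi-pass streaming lower bounds for pure exploration in multi-armed bandits. COLT 2024. arXiv:2309.03145.

[6] N. Karpov and C. Wang. Nearly tight bounds for exploration in streaming multi-armed bandits with known optimality gap. arXiv:2502.01067, 2025.

[7] V. Braverman, C. Wang, L. Wang, and S. Zhou. Online learning with recency: algorithms for sliding-window streaming multi-armed bandits. arXiv:2606.08977, 2026.

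[8] H. Chen, Y. He, and C. Zhang. On the problem of best arm retention. arXiv:2504.11866, 2025.

[9] Z. Ye, C. Zhang, and J. Zhao. Tight gap-dependent memory-regret trade-off for single-pass streaming stochastic multi-armed bandits. arXiv:2503.02428, 2025.

[10] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR 17, 2016.

[11] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics 6, 1985.

[12] S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. JMLR 5, 2004.

[13] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing 32, 2002.

[14] R. Huang, Z. Lyu, X. Zhu, and Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
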